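\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\srel}{S_{\rm rel}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{An Exact Law for the Dynamics of Local Elasticity\\ in Continuous-Depth Residual Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local elasticity ($\srel$) compares the effect of a gradient step at an arbitrary input with its effect at the sampled input. Dan, Mukherjee, Das and Gampa measured both effects in KL divergence. They saw the intra-class ratio stay flat during training while the inter-class ratio fell, and they asked for a model in which this can be calculated.

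We calculate it, in the limit of a small step, for normalized residual networks of continuous depth $L$. The networks have input injection, infinitely wide random-feature blocks, a fixed simplex readout, and a convex nondecreasing nonlinear activation such as ReLU. The intra-class ratio tends to $1$. The inter-class ratio tends to an explicit nonincreasing function of the network's confidence, and this function does not depend on the data. For data with a nonsingular kernel matrix we prove this law in two settings. The first is gradient flow from zero on regular tasks, such as parities and modular addition, as $L\log(1+t)\to\infty$. The second is every minimizer of the class-balanced loss with weight decay, for otherwise arbitrary inputs and labels, as $L\to\infty$.

The law does not require the tangent kernel to become a function of the labels. For ReLU and at least three classes, that kernel keeps a bounded condition number in both settings. We also prove a limit on class locality for any architecture: if the labels follow the predictor's own probabilities, at most half of the expected KL change falls in the sampled class.
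\end{abstract}

\section{Introduction}

Deep classifiers are trained on a few examples at a time, and yet each update changes their predictions everywhere. In the kernel regime this spreading is well understood, since it is governed by a fixed kernel that knows nothing of the labels \cite{JGH,COB}. Much less can be proved once the features move. This has led to interest in simple probes that can be evaluated at any stage of training.

Local elasticity, introduced by He and Su \cite{HS}, is one such probe. One takes a trial gradient step on one example and records how strongly another input responds. He and Su found that the response is concentrated on similar inputs in nonlinear networks, but not in linear ones. For classification, Dan, Mukherjee, Das and Gampa \cite{DMDG} proposed to measure the response in KL divergence. We study the small-step limit of their quantity.

\begin{definition}[{\bf $\srel$ for classifiers}, after \cite{DMDG}]\label{def:srel}
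Let $g(x,V)$ be the vector of class probabilities at input $x$ and weights $V$, and let $\ell$ be the cross-entropy loss. For a labeled example $(x,y)$ put $V^+=V-\eta\nabla_V\ell(V,(x,y))$. Then
\[
\srel(x',x)=\lim_{\eta\to0}\frac{\KL\big(g(x',V^+),\,g(x',V)\big)}{\KL\big(g(x,V^+),\,g(x,V)\big)} .
\]
\end{definition}

On ResNets, with the ratio averaged over pairs from two given classes, \cite{DMDG} made three observations.
\begin{itemize}
\item[(O1)] The intra-class value is nearly constant in time.
\item[(O2)] The inter-class value is smaller, and it falls as training goes on.
\item[(O3)] The gap between the two opens very early.
\end{itemize}
The closed forms in \cite{DMDG} concern the older, non-KL ratio in regression models. That paper leaves open whether (O1)--(O3) can be derived in any model of neural classification, and whether the KL ratio can be computed exactly in one.

The difficulty is that $\srel$ is a property of per-example gradients. To know it, one needs the features in every layer and also the Jacobians between all pairs of layers, far from initialization. We determine both for a family of deep nonlinear residual networks.

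\subsection{An Overview}

The following results concern the network of Section \ref{sec:model} under Assumptions \ref{as:k} and \ref{as:data}, except where stated.
\begin{itemize}
\item In Section \ref{sec:aligned} we show that, when trajectories stay near class rays, the Jacobians grow as a power of depth with an explicit exponent $\alpha$. This yields the law \eqref{eq:law} below.
\item In Section \ref{sec:flow} we prove that unregularized gradient flow from zero produces this law on \emph{regular} tasks, which are defined by a symmetry of the inner products. The error bound is uniform in time after an initial phase of length $O(1/L)$, for large $L$. We also show that the law fails for linear activations.
\item In Section \ref{sec:pen} we drop the symmetry. With weight decay, every global minimizer obeys the law as $L\to\infty$. For ReLU, so does every network within $O(1/L)$ of the optimal objective value. We also show that the tangent kernel has a phase transition at $\alpha=1/2$ which the law does not have.
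\item In Section \ref{sec:half} we prove, for any differentiable predictor whose probabilities are the true label probabilities, that at most half of the unnormalized KL change stays in the sampled class.
\end{itemize}
The longer proofs are in Appendices \ref{app:aligned}--\ref{app:pen}.

\subsection{A Residual Network for Simplex Valued Prediction}\label{sec:model}

There are $C\ge2$ classes. Put $\rho=-1/(C-1)$, and fix unit vectors $u_1,\dots,u_C\in\R^D$ with $u_c\cdot u_{c'}=\rho$ for $c\ne c'$. Let $P$ be the orthogonal projection on their span, and let $\Pi_c=P-u_cu_c^\top$. We have $\sum_cu_c=0$ and $\sum_cu_cu_c^\top=(1-\rho)P$.

Given an activation $\sigma$, a unit vector $n\in\R^{d+D}$ has the random features $\phi(n)=(\omega\mapsto\sigma(\omega\cdot n))$ in the Gaussian space $\mathcal H=L^2(\mathcal N(0,I))$. Their kernel is $\langle\phi(n),\phi(n')\rangle=k(n\cdot n')$, where $k(z)=\sum_{l\ge0}k_lz^l$ and $k_l\ge0$ \cite{DFS}.

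\begin{definition}[{\bf The network}]\label{def:net}
The weights are linear maps $V_s:\mathcal H\to\R^D$, one for each depth $s\in[0,L]$. For a unit input $x\in\R^d$, the hidden state solves
\[
\frac{dh_s}{ds}=V_s\,\phi(n_s),\qquad h_0=0,\qquad n_s=n(x,h_s):=\frac{(x,h_s)}{\sqrt{1+|h_s|^2}} .
\]
The output is $o(x)=h_L/L$, the logits are $f_c(x)=u_c\cdot o(x)$, and $g(x,V)$ is their soft-max. Gradients are taken with respect to the norm $\|V\|^2=\frac1L\int_0^L\|V_s\|^2ds$, where $\|V_s\|$ is the Hilbert--Schmidt norm.
\end{definition}

Thus each block normalizes the input together with the current state, applies a two-layer perceptron whose outer layer is trained, and adds the result to the state. Equivalently, the depth is $1$ and the input is injected with weight $1/L$. Large $L$ is the feature-learning end of this family.

\begin{assumption}\label{as:k}
We have $k(1)=1$ and $k'(1)<\infty$. On $(-1,1)$ we have $k'\ge0$ and $k''>0$.
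\end{assumption}

After rescaling, this holds for every convex, nondecreasing, non-affine $\sigma$ such that $\sigma$ and $\sigma'$ are square integrable under the Gaussian. Indeed $k'$ and $k''$ are the Gaussian correlations of $\sigma'\ge0$ and of the nonzero measure $\sigma''\ge0$. Examples are ReLU, leaky ReLU and softplus. The assumption implies that $k$ is strictly increasing and that $k_1>0$.

\begin{assumption}\label{as:data}
The data $(x_i,y_i)_{i\le N}$ have unit inputs, every class occurs, and the matrix $(k(x_i\cdot x_j))_{i,j}$ is nonsingular.
\end{assumption}

For non-polynomial $\sigma$ the matrix is nonsingular whenever no two inputs are equal or antipodal, because then $(x_i\cdot x_j)^l\to\delta_{ij}$ as $l\to\infty$. Antipodal pairs can be removed by appending a constant coordinate and renormalizing.

We train on the class-balanced loss $\cL(V)=\sum_i\pi_i\,\ell(V,(x_i,y_i))$. Here $\pi_i=1/(CN_{y_i})$, and $N_c$ is the size of class $c$.

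\subsection{A Summary of Our Theoretical Results About $\srel$}

The activation enters the results through $k(\rho)$ and the exponent
\[
\alpha=\frac{(1-\rho)\,k'(\rho)}{1-k(\rho)} .
\]
Strict convexity of $k$ gives $0\le\alpha<1$, whereas an affine activation has $\alpha=1$. We also put $\gamma=(1-\rho)(1-k(\rho))$. When the correct logit exceeds each of the others by $m$, the correct class has probability $p(m)=e^m/(e^m+C-1)$, which we call the confidence. For a sampled input of class $y$ and a probed input of class $y'$, our law is
\begin{equation}\label{eq:law}
S^*_{y'y}(p)=
\begin{cases}
1, & y'=y,\\[4pt]
\dfrac{k(\rho)^2}{(C-1)^2}\left(1+\dfrac{C-2}{(1-\alpha)^2\,p}\right), & y'\ne y.
\end{cases}
\end{equation}
We prove it pair by pair, so it also holds for the averages plotted in \cite{DMDG}.

\begin{center}
\begin{tabular}{|p{0.31\linewidth}|p{0.15\linewidth}|p{0.43\linewidth}|}
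\hline
{\bf Setting} & {\bf Result} & {\bf Conclusion}\\ \hline\hline
Gradient flow from zero, regular tasks & Theorem \ref{thm:flow} & The law holds as $L\log(1+t)\to\infty$, with $e^m-1+(C-1)m\sim\gamma t$.\\ \hline
Minimizers with weight decay $\lambda$, no symmetry & Theorem \ref{thm:pen} & The law holds as $L\to\infty$, with $\lambda m(e^m+C-1)=\gamma$.\\ \hline
Both settings, $C\ge3$ & Theorem \ref{thm:ntk} & The tangent kernel becomes a function of the labels if $\alpha<1/2$. It stays well conditioned if $\alpha>1/2$.\\ \hline
Any predictor equal to the true label distribution & Theorem \ref{thm:half} & At most half of the expected KL change stays in the class.\\ \hline
\end{tabular}
\end{center}

For ReLU, write $\rho=-\cos\psi$. Then $k(\rho)=(\sin\psi-\psi\cos\psi)/\pi$ and $k'(\rho)=\psi/\pi$ \cite{CS}, which gives the following values.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
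\hline
Number of classes $C$ & 2 & 3 & 10 & 100\\ \hline
$\alpha$ & 0 & 0.561 & 0.702 & 0.731\\
Inter-class value at $p=1/C$ & 0 & 0.049 & 0.780 & 1.35\\
Inter-class value at $p=1$ & 0 & 0.018 & 0.079 & 0.014\\ \hline
\end{tabular}
\end{center}
The experiments of \cite{DMDG} use three classes. In that case Theorem \ref{thm:flow} reproduces (O1) and (O2) after the initial phase. It reproduces (O3) in the sense that the gap opens while the loss is still within $O(1/L)$ of its initial value. For many classes the law predicts something further: the inter-class value starts above $1$, and drops below $1$ once the confidence is a small multiple of chance.

\subsection{A Review of Related Literature}

Zhang, Wang and Su \cite{ZWS} postulate class-dependent elasticity in an SDE and deduce that features separate. Seleznova et al.\ \cite{SWGKC} postulate a block-structured tangent kernel and, under further conditions, deduce neural collapse \cite{PHD}. Chen, He and Su \cite{CHS} build label information into a kernel. These works take class locality as a hypothesis or a design goal, and our aim is to derive it. Kernel alignment has been derived for deep linear networks \cite{ABP}, and Yoo \cite{Yoo} analyzes the displacement of features under a gradient step in a shallow network. We know of no earlier calculation of the KL ratio in a nonlinear feature-learning classifier.

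The closest results on hidden states concern neural collapse. S\'uken\'ik, Lampert and Mondelli \cite{SLM} prove last-layer collapse at global optima of deep normalized ResNets. Their observation that sorting the data has a vanishing cost at large depth also underlies our comparison network in Appendix \ref{app:pen}. Min, Zhu and Vidal \cite{MZV} prove collapse under gradient flow for shallow ReLU networks on orthogonally separable data. Straight hidden trajectories were observed in \cite{LP}, and are assumed in \cite{WGZ}. Collapse of features does not determine per-example gradients. The factor $(1-\alpha)^{-2}$ in \eqref{eq:law}, and all of Theorem \ref{thm:ntk}, come from the Jacobians.

Continuous-depth networks with kernel blocks are studied by Owhadi \cite{Ow} and by Barboni, Peyr\'e and Vialard \cite{BPV}, whose convergence theorem is local. We add normalization and a read-only input channel, and follow the flow arbitrarily far from its start. The depth dependence of Jacobians in normalized ResNets at random initialization is analyzed in \cite{DHG}; our exponent describes trained weights. We use two standard inequalities: the Jensen bound for cross-entropy from the collapse literature (see \cite{FHLS}), and the tangent-line bound that shows the optimality of the regular simplex (see \cite{CK}).

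\section{Analytic Tracking of $\srel$ Along Class-Aligned Trajectories}\label{sec:aligned}

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds whose constants do not depend on depth or training time. We also write $\hat s=1+s$.

Let $M_s(x)$ be the derivative of $h\mapsto V_s\phi(n(x,h))$ at $h_s(x)$. Let $\Phi_x(s',s)=\partial h_{s'}/\partial h_s$ be the propagator of the linear equation with matrix $M_s(x)$. For an example $(x,y)$, the backpropagated residual is
\[
b_s(x)=\Phi_x(L,s)^\top\Big(u_y-\sum_cg_c(x,V)\,u_c\Big).
\]
The negative gradient of its loss is $s\mapsto b_s(x)\otimes\phi(n_s(x))$. A step of size $\eta$ therefore moves $o(x')$ by $\eta R(x',x)$ to first order, where
\begin{equation}\label{eq:R}
R(x',x)=\frac1L\int_0^Lk\big(n_s(x')\cdot n_s(x)\big)\,\Phi_{x'}(L,s)\,b_s(x)\,ds .
\end{equation}
Expanding the KL divergence to second order gives
\begin{equation}\label{eq:S}
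\srel(x',x)=\frac{Q_{x'}(R(x',x))}{Q_x(R(x,x))},\qquad Q_x(w)=\operatorname{Var}_{c\sim g(x,V)}(u_c\cdot w),
\end{equation}
whenever the denominator is positive. Suppose that $o(x)=ru_y$, and put $p=p((1-\rho)r)$. A direct computation gives
\begin{equation}\label{eq:Q}
b_L(x)=(1-\rho)(1-p)\,u_y,\qquad
Q_x(w)=(1-\rho)^2p(1-p)\left[(u_y\cdot w)^2+\frac{|\Pi_yw|^2}{Cp}\right].
\end{equation}

Both training procedures below drive most blocks towards a multiple of one fixed block. With $\bar u_c=(0,u_c)\in\R^{d+D}$, define
\[
\Gamma_*=\frac1C\sum_cu_c\otimes\phi(\bar u_c),\qquad \kappa=\frac{1-k(\rho)}{C}.
\]
Then $\Gamma_*\phi(\bar u_c)=\kappa u_c$ and $\|\Gamma_*\|^2=\kappa$.

\begin{definition}[{\bf Alignment}]\label{def:aligned}
Fix $\nu,B>0$ and $\beta\in(0,\frac12]$. In a network of depth $T\ge1$, an input $x$ is \emph{$(B,\beta)$-aligned with class $y$} if
\[
\int_0^T\|V_s-\nu\Gamma_*\|^2ds\le B
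\qquad\text{and}\qquad
|h_s(x)-\nu\kappa s\,u_y|\le B\hat s^{\,1-\beta}\quad\text{for all }s\le T.
\]
\end{definition}

\begin{lemma}[{\bf A power law for the Jacobians}]\label{lem:jac}
Let $x$ be $(B,\beta)$-aligned with class $y$. The following hold with constants that depend only on $k,C,\nu,B,\beta$.
\begin{enumerate}
\item[(i)] We have $|(x,h_s)|\asymp\hat s$ and $|n_s-\bar u_y|\lesssim\hat s^{-\beta}$.
\item[(ii)] We have $M_s=\dfrac{\alpha}{\hat s}\Pi_y+E_s$, where $\int_s^T\|E_q\|\,dq\lesssim\hat s^{-\beta}$.
\item[(iii)] For $s\le q\le T$ we have $\|\Phi_x(s,q)\|\lesssim1$, and
\[
\Phi_x(q,s)=I+\big((\hat q/\hat s)^\alpha-1\big)\Pi_y+O\big((\hat q/\hat s)^\alpha\,\hat s^{-\beta}\big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[{\bf The response to an update}]\label{lem:resp}
Let $x$ and $x'$ be $(B,\beta)$-aligned with classes $y$ and $y'$, where $\beta<1-\alpha$. For any $\zeta>0$ and any integrable $b:[0,T]\to\R^D$,
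\[
\frac1T\int_0^Tk\big(n_s(x')\cdot n_s(x)\big)\Phi_{x'}(T,s)\,b_s\,ds
=\zeta R^*_{y'y}+O\Big(\zeta T^{-\beta}+T^{\alpha-1}\int_0^T\hat s^{-\alpha}|b_s-\zeta u_y|\,ds\Big).
\]
Here $R^*_{yy}=u_y$, and $R^*_{y'y}=k(\rho)\big(\rho u_{y'}+\frac{1}{1-\alpha}\Pi_{y'}u_y\big)$ for $y'\ne y$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:aligned}. For $y'\ne y$ we have $|\Pi_{y'}u_y|^2=1-\rho^2=C(C-2)/(C-1)^2$. Hence substituting $R^*$ and \eqref{eq:Q} into \eqref{eq:S} gives exactly the law \eqref{eq:law}.

In words, an update pushes the sampled class along its own ray, where later blocks do not amplify the push. It pushes the other classes sideways, with the weaker strength $k(\rho)$. A sideways push at depth $s$ is amplified by about $(T/s)^\alpha$, and $1/(1-\alpha)$ is the average of this factor over depth.

\section{Analytic Tracking of $\srel$ for Gradient Flow on Regular Tasks}\label{sec:flow}

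\begin{definition}[{\bf Regular task}]
A data set is \emph{regular} if there are two multisets $A_{\rm in}$ and $A_{\rm out}$ such that, for all $i$ and $c$, the multiset $\{x_i\cdot x_j:y_j=c\}$ equals $A_{\rm in}$ when $c=y_i$ and equals $A_{\rm out}$ otherwise.
\end{definition}

The following tasks are regular.
\begin{itemize}
\item Any labeling of orthonormal inputs with equal class sizes. This covers balanced data with linearly independent inputs, after whitening.
\item The parity of any nonempty set of coordinates on the whole hypercube, with a constant coordinate appended and the inputs normalized.
\item Addition modulo $C$ on all the inputs $(e_a,e_b)/\sqrt2$.
\end{itemize}

At $V=0$, equations \eqref{eq:R} and \eqref{eq:S} give $\srel(x',x)=k(x'\cdot x)^2$, which ignores the labels. In modular addition, two distinct inputs of the same class are orthogonal, so they start with the \emph{smallest} value of $\srel$ among all pairs. Any preference for the sampled class has to be learned.

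\begin{theorem}[{\bf The law along gradient flow}]\label{thm:flow}
Let Assumptions \ref{as:k} and \ref{as:data} hold and let the data be regular. For $L>0$, let $V(t)$ solve $\frac{d}{dt}V=-\nabla\cL(V)$ with $V(0)=0$. Then on every training input the correct logit exceeds each other logit by the same amount $m(t)$, and $m(t)$ increases strictly from $0$ to $\infty$.

Fix $0<\beta<\min\{\frac12,1-\alpha\}$. There are constants $A,T_0$, depending only on the data, $k$ and $\beta$, such that whenever $T:=L\log(1+t)\ge T_0$,
\[
\max_{i,j}\Big|\srel(x_j,x_i)-S^*_{y_jy_i}\big(p(m(t))\big)\Big|\le A\,T^{-\beta},
\qquad
\left|\frac{e^{m(t)}-1+(C-1)m(t)}{\gamma t}-1\right|\le A\,T^{-1/2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:flow}.

For large $L$ the theorem describes two phases. In the first, of duration $O(1/L)$, the elasticity forgets the geometry of the inputs while the loss stays at $\log C-O(1/L)$. In the second, the loss falls, the intra-class value stays near $1$, and the inter-class value follows \eqref{eq:law}. That curve is strictly decreasing if $C\ge3$ and $k(\rho)\ne0$. The theorem also shows that, at \emph{every} fixed depth, $\srel(x_j,x_i)\to S^*_{y_jy_i}(1)$ as $t\to\infty$.

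Nonlinearity cannot be dropped, in agreement with the experiments of \cite{HS}.

\begin{proposition}[{\bf Affine activations}]\label{prop:affine}
In Theorem \ref{thm:flow}, replace Assumption \ref{as:k} by $k(z)=1-k_1+k_1z$ with $0<k_1\le1$. Suppose that $C\ge3$ and $k(\rho)\neq0$. Then for $y_i\ne y_j$ and large $T$ we have $\srel(x_j,x_i)\asymp\log^2T$.
\end{proposition}

\section{Analytic Tracking of $\srel$ for Penalized Training on General Data}\label{sec:pen}

We now assume no symmetry, and consider the objective $\cE(V)=\cL(V)+\frac\lambda2\|V\|^2$. The key fact is an upper bound on how fast a block of given norm can increase the mean margin. Configurations that nearly attain the bound move each example along the ray of its class.

\begin{lemma}[{\bf A speed limit}]\label{lem:speed}
For unit vectors $n_1,\dots,n_N$, put $\Gamma=\sum_i\pi_i\,u_{y_i}\otimes\phi(n_i)$. Then $\|\Gamma\|^2\le\kappa$, and
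\[
\max_i|\Gamma\phi(n_i)-\kappa u_{y_i}|^2\lesssim\kappa-\|\Gamma\|^2 .
\]
\end{lemma}

\begin{theorem}[{\bf The law without symmetry}]\label{thm:pen}
Let Assumptions \ref{as:k} and \ref{as:data} hold, and fix $\lambda>0$ and $B_0\ge0$. Let $m_\lambda>0$ solve $\lambda m(e^m+C-1)=\gamma$. The objective $\cE$ attains its minimum. Suppose that
\begin{equation}\label{eq:near}
\cE(V)\le\min\cE+B_0/L,
\end{equation}
and that one of the following holds.
\begin{enumerate}
\item[(a)] $V$ is a stationary point of $\cE$, and $0<\beta<\min\{\frac12,1-\alpha\}$.
\item[(b)] $\alpha<\frac34$, and $0<\beta<\min\{\frac12,\frac32-2\alpha\}$.
\end{enumerate}
There are $A,L_0,\varepsilon_0>0$, depending only on the data, $k,\lambda,B_0$ and $\beta$, with the following property. For $L\ge L_0$, all $i,j$, and every unit vector $x'$ with $|x'-x_j|\le\varepsilon_0$,
\[
\Big|\srel(x',x_i)-S^*_{y_jy_i}\big(p(m_\lambda)\big)\Big|\le A\,L^{-\beta}.
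\]
\end{theorem}

As in Definition \ref{def:srel}, the trial step uses the cross-entropy alone. Case (a) covers every global minimizer. Case (b) covers the output of any algorithm that achieves \eqref{eq:near}. The probed input $x'$ need not be a training point, and the radius $\varepsilon_0$ does not shrink with depth. As $\lambda$ decreases, $p(m_\lambda)$ rises from $1/C$ to $1$, so the regularization path traces the same curve as the flow in Theorem \ref{thm:flow}.

The labels here are arbitrary, and may be random. Thus, in this model, the limiting value of $\srel$ on the training set does not distinguish learning from memorization.

One might expect the law to reflect a tangent kernel that depends only on the labels. This depends on $\alpha$. Let $\Theta_{ij}=\sum_c\langle\nabla f_c(x_i),\nabla f_c(x_j)\rangle$ be the traced tangent kernel.

\begin{theorem}[{\bf A phase transition for the tangent kernel}]\label{thm:ntk}
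Let Assumptions \ref{as:k} and \ref{as:data} hold, with $C\ge3$. Either let $V=V(t)$ and $T$ be as in Theorem \ref{thm:flow}, or let $V$ satisfy \eqref{eq:near} and put $T=L$.
\begin{enumerate}
\item[(i)] If $\alpha<\frac12$, then as $T\to\infty$ each $\Theta_{ij}$ converges to a limit that depends only on $(y_i,y_j)$.
\item[(ii)] If $\alpha>\frac12$, then for large $T$ all $N$ eigenvalues of $\Theta$ are $\asymp T^{2\alpha-1}$.
\end{enumerate}
\end{theorem}

The proofs for this section are in Appendix \ref{app:pen}. A matrix that depends only on the labels has rank at most $C$. So for $N>C$, in case (ii), the normalized kernel stays away from all such matrices. It is dominated by the first layers, which still distinguish the individual inputs.

\begin{remark}
For ReLU and every $C\ge3$ we have $\frac12<\alpha<\frac34$, so Theorem \ref{thm:pen}(b) and Theorem \ref{thm:ntk}(ii) both apply. Indeed, with $\rho=-\cos\psi$ and $\psi\in[\frac\pi3,\frac\pi2)$, the two inequalities read
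\[
2\psi+\psi\cos\psi+\sin\psi>\pi,\qquad 4\psi+\psi\cos\psi+3\sin\psi<3\pi .
\]
Both left sides increase with $\psi$. The first equals $\frac{5\pi}6+\frac{\sqrt3}2$ at $\psi=\frac\pi3$, and the second equals $2\pi+3$ at $\psi=\frac\pi2$.
\end{remark}

\section{A Limit on Class Locality for Calibrated Predictors}\label{sec:half}

In the limits above, the denominator of $\srel$ is the same for all examples. The sampled class therefore receives the share $1/(1+(C-1)S^*_{y'y})$ of the class-balanced KL change, where $y'\ne y$. For ReLU with three classes this share exceeds $0.9$. Those networks are underconfident, since the labels are deterministic and $p<1$. The next theorem shows that some such mismatch is necessary, whatever the architecture. It concerns the numerator of $\srel$.

\begin{theorem}[{\bf At most one half}]\label{thm:half}
Let $g(x,w)$ be any predictor with positive class probabilities that is differentiable in a finite-dimensional parameter $w$. Let $(x,y)$ and $(x',y')$ be independent samples from a distribution in which $y\mid x\sim g(x,w)$, and assume that $\E|\nabla_w\log g_y(x,w)|^2<\infty$. Put
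\[
\mathcal I=\lim_{\eta\to0}\eta^{-2}\,\KL\big(g(x',w^+),g(x',w)\big),
\]
where $w^+$ is the result of a gradient step of size $\eta$ on $(x,y)$. Then
\[
\E\big[\mathcal I\,\mathbf 1_{y=y'}\big]\le\tfrac12\,\E[\mathcal I].
\]
Equality holds if $C=2$ and $g(\cdot,w)\equiv(\frac12,\frac12)$.
\end{theorem}

\begin{proof}
Put $a_c(x)=\nabla_w\log g_c(x,w)$ and $F(x)=\sum_cg_ca_ca_c^\top$. Then $\mathcal I=\frac12a_y(x)^\top F(x')a_y(x)$. Define the positive semidefinite matrices
\[
G_c=\E[g_c\,a_ca_c^\top],\qquad F_c=\E[g_c\,F(x)],\qquad \bar F=\sum_cG_c=\sum_cF_c .
\]
We have $2\,\E[\mathcal I\mathbf 1_{y=y'}]=\sum_c\langle G_c,F_c\rangle$ and $2\,\E[\mathcal I]=\|\bar F\|^2$.

Since $\sum_{c'}g_{c'}a_{c'}=0$, we have $g_ca_c=\sum_{c'}g_{c'}(\mathbf 1_{c'=c}-g_c)a_{c'}$. The Cauchy--Schwarz inequality then gives $g_ca_ca_c^\top\preceq(1-g_c)F(x)$, and hence $G_c+F_c\preceq\bar F$. Therefore
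\[
\sum_c\langle G_c,F_c\rangle\le\frac14\sum_c\|G_c+F_c\|^2\le\frac14\sum_c\langle\bar F,G_c+F_c\rangle=\frac12\|\bar F\|^2 .
\]
In the stated equality case, $F_c=\bar F/2$.
\end{proof}

\section{Conclusion}

We have computed the KL form of local elasticity for a family of deep nonlinear classifiers, answering the question of \cite{DMDG} in that model. In the limits considered, it depends only on the number of classes, the activation and the confidence. One Jacobian exponent governs both the elasticity and the tangent kernel. The elasticity averages one power of the amplification $(T/s)^\alpha$, and is determined by the labels for $\alpha<1$. The kernel averages two powers, and has its threshold at $\alpha=1/2$.

We have not proved that gradient flow reaches the set \eqref{eq:near} on data that are not regular. Our constants depend on the data set, and we have not tracked their growth with $N$. Finite depth and width, trained inner weights and a trained readout also remain open.

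\appendix

\section{Proofs of Section \ref{sec:aligned}}\label{app:aligned}

\subsection{Regularity of the features}\label{app:reg}

Only inner products of features matter, so we may take $\phi(n)=\bigoplus_l\sqrt{k_l}\,n^{\otimes l}$. Since $\sum_llk_l=k'(1)<\infty$, we have two facts.
\begin{itemize}
\item[(F1)] The map $\phi$ is $C^1$ on the sphere, and its derivative has operator norm $\sqrt{k'(1)}$. The function $k$ is Lipschitz on $[-1,1]$.
\item[(F2)] For each unit vector $n'$, the spherical gradient of $n\mapsto k(n\cdot n')$ is Lipschitz, uniformly in $n'$.
\end{itemize}
To see (F2), put $z=n\cdot n'$. The spherical gradient of $z^l$ is $lz^{l-1}(n'-zn)$. Its derivative along a unit tangent vector has norm at most $l(l-1)|z|^{l-2}(1-z^2)+l\le3l$. Now sum over $l$ with the weights $k_l$.

For $w\in\R^D$ write $\phi'(n)w=D\phi(n)(I-nn^\top)(0,w)$. Then
\begin{equation}\label{eq:M}
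M_s=\frac{V_s\phi'(n_s)}{|(x,h_s)|}.
\end{equation}
By (F1) and Gr\"onwall's inequality, the states exist for every square integrable $V$. They depend on $V$ and $x$ in a $C^1$ manner, which justifies \eqref{eq:R}.

\subsection{Proof of Lemma \ref{lem:jac}}

(i) Put $z_s=(x,h_s)$. Alignment gives $|z_s-\nu\kappa\hat s\,\bar u_y|\lesssim\hat s^{\,1-\beta}$. Together with $|z_s|\ge1$, this yields
\[
|n_s-\bar u_y|\lesssim\hat s^{-\beta},\qquad |z_s|\asymp\hat s,\qquad \frac1{|z_s|}=\frac1{\nu\kappa\hat s}+O(\hat s^{-1-\beta}).
\]

(ii) By (F2), the map $n\mapsto\Gamma_*\phi'(n)$ is Lipschitz. At $n=\bar u_y$ the term of class $y$ vanishes, and
\[
\Gamma_*\phi'(\bar u_y)=\frac{k'(\rho)}C\sum_cu_c(\Pi_yu_c)^\top=\frac{(1-\rho)k'(\rho)}C\,\Pi_y=\alpha\kappa\,\Pi_y .
\]
Hence \eqref{eq:M}, (F1) and (i) give
\[
\|E_s\|\lesssim\hat s^{-1}\|V_s-\nu\Gamma_*\|+\hat s^{-1-\beta}.
\]
By Cauchy--Schwarz, the first term has integral at most $\sqrt B\,\hat s^{-1/2}$ over $[s,T]$. This proves (ii), because $\beta\le\frac12$.

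(iii) The matrix $\frac\alpha{\hat s}\Pi_y$ has the propagator $\Phi^0(q,s)=I+((\hat q/\hat s)^\alpha-1)\Pi_y$. For $s\le q$ we have $\|\Phi^0(q,s)\|\le(\hat q/\hat s)^\alpha$ and $\|\Phi^0(s,q)\|\le1$. These bounds are multiplicative over consecutive intervals. Iterating the variation of constants formula therefore gives
\[
\|\Phi_x(q,s)-\Phi^0(q,s)\|\le(\hat q/\hat s)^\alpha\big(e^{\int_s^q\|E\|}-1\big),\qquad \|\Phi_x(s,q)\|\le e^{\int_s^q\|E\|}.
\]
Now apply (ii). \qed

\subsection{Proof of Lemma \ref{lem:resp}}

Put $w_s=(\hat T/\hat s)^\alpha$. We have $|k|\le1$ and $\|\Phi_{x'}(T,s)\|\lesssim w_s$. So replacing $b_s$ by $\zeta u_y$ costs at most the second error term. By Lemma \ref{lem:jac}, the integrand then equals
\[
\zeta\,k(u_y\cdot u_{y'})\big[(u_y\cdot u_{y'})\,u_{y'}+w_s\Pi_{y'}u_y\big]+O(\zeta\,w_s\hat s^{-\beta}).
\]
The average of $w_s$ over $[0,T]$ is $\frac1{1-\alpha}+O(T^{\alpha-1})$. The average of $w_s\hat s^{-\beta}$ is $O(T^{-\beta})$, since $\alpha+\beta<1$. \qed

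\section{Proofs of Section \ref{sec:flow}}\label{app:flow}

\subsection{Proof of Theorem \ref{thm:flow}}

\paragraph{Step 0: the flow is well posed.}
Let $\mathcal K_a$ be the set of weights such that, for almost every $s$, $\|V_s\|\le a$ and $n\mapsto V_s\phi'(n)$ is $a$-Lipschitz. This set is closed and convex in the supremum norm. By \eqref{eq:M} and Gr\"onwall's inequality, $\nabla\cL$ is Lipschitz on $\mathcal K_a$ in that norm. By (F2), $\nabla\cL(V)\in\mathcal K_{a'}$, where $a'$ is a constant multiple of $\max_{i,s}|b_s(x_i)|$. This maximum is bounded in terms of $L$ and $\|V\|$.

Picard iteration therefore gives a local solution. It is unique, because any solution from zero is an integral of gradients and so lies locally in some $\mathcal K_a$. The energy identity gives $\|V(t)\|^2\le t\log C$, so the solution is global.

\paragraph{Step 1: reduction to one scalar per layer.}
For $\xi,\xi'\in\R$ put
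\[
\Gamma[\xi]=\sum_i\pi_i\,u_{y_i}\otimes\phi\big(n(x_i,\xi u_{y_i})\big),\qquad G(\xi,\xi')=\langle\Gamma[\xi],\Gamma[\xi']\rangle .
\]
Write $\xi=\tan\theta$ and $\xi'=\tan\theta'$. Then
\[
n(x_i,\xi u_{y_i})\cdot n(x_j,\xi'u_{y_j})=\cos\theta\cos\theta'\;x_i\cdot x_j+\sin\theta\sin\theta'\;u_{y_i}\cdot u_{y_j}.
\]
By regularity, the average of any function of this number over the $j$ in class $c$ depends only on whether $c=y_i$.

Consider the field $h\mapsto\Gamma[\xi']\phi(n(x_i,h))$ at $h=\xi u_{y_i}$. Since $\sum_cu_c=0$, its value is a multiple of $u_{y_i}$, and the multiple does not depend on $i$. Averaging over $i$ shows that the multiple is $G(\xi,\xi')$. The derivative of the field in a direction $w\perp u_{y_i}$ is a multiple of $\sum_cu_c(u_c\cdot w)=(1-\rho)\Pi_{y_i}w$, which is orthogonal to $u_{y_i}$.

Let $\mathcal V$ be the closed span of the $\Gamma[\xi]$, and suppose that $V_s\in\mathcal V$ for almost all $s$. Put $v_s(\xi)=\langle V_s,\Gamma[\xi]\rangle$. By linearity and \eqref{eq:Q},
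\[
h_s(x_i)=\xi_su_{y_i},\qquad \partial_s\xi_s=v_s(\xi_s),\qquad b_s(x_i)=\zeta J_su_{y_i},\qquad J_s=\exp\int_s^Lv_q'(\xi_q)\,dq .
\]
Here $\zeta=(1-\rho)(1-p(m))>0$ and $m=(1-\rho)\xi_L/L$. It follows that $-\nabla\cL(V)_s=\zeta J_s\Gamma[\xi_s]\in\mathcal V$. So the Picard iterates stay in $\mathcal V$, and hence so does the flow.

Use the time $\tau=\int_0^t\zeta\,dt'$. The scalar propagator from depth $q$ to depth $s$ is $J_q/J_s$, so
\begin{equation}\label{eq:scalar}
V_s=\int_0^\tau J_s\,\Gamma[\xi_s]\,d\tau',\qquad
\partial_\tau\xi_s=\frac1{J_s}\int_0^sJ_q^2\,G(\xi_q,\xi_q)\,dq .
\end{equation}

\paragraph{Step 2: positivity.}
Expanding $k$ gives the absolutely convergent series
\[
G(\xi,\xi')=\sum_{l,l'\ge0}c_{l,l'}(\cos\theta\cos\theta')^l(\sin\theta\sin\theta')^{l'},
\]
where
\[
c_{l,l'}=k_{l+l'}\binom{l+l'}{l}\sum_{i,j}\pi_i\pi_j\,(x_i\cdot x_j)^l\,(u_{y_i}\cdot u_{y_j})^{l'+1}.
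\]
Each $c_{l,l'}$ is nonnegative by the Schur product theorem. We have $c_{0,1}>0$ because $k_1>0$. Some $c_{l,0}$ is positive, because $G(0,0)=\|\Gamma[0]\|^2>0$ by Assumption \ref{as:data}. Hence there is $g_0>0$ such that
\begin{equation}\label{eq:G}
0\le G\le1\ \text{ on }[0,\infty)^2,\qquad G\ge g_0\ \text{ on }[0,2]^2\cup[1,\infty)^2 .
\end{equation}
Since $G(\xi,\xi)=\|\Gamma[\xi]\|^2$, equation \eqref{eq:scalar} shows that $\xi_s$ is nondecreasing in $\tau$, and so it is nonnegative. By \eqref{eq:G}, $v_s(\xi_s)\ge0$, so $\xi_s$ is also nondecreasing in $s$.

\paragraph{Step 3: backpropagation neither vanishes nor explodes.}
Put $\mu_s(\tau)=\int_0^\tau J_s\,d\tau'$. By (F1), $\|\partial_\xi\Gamma[\xi]\|\lesssim(1+\xi^2)^{-1}$. Therefore
\[
v_s(\xi_s)\le\mu_s,\qquad |v_s'(\xi_s)|\lesssim\frac{\mu_s}{1+\xi_s^2}.
\]
We claim that
\begin{equation}\label{eq:claim}
v_s(\xi_s)\gtrsim\mu_s .
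\end{equation}
Note first that if \eqref{eq:claim} holds on an interval of depths $[q,s]$, then the substitution $d\xi=v\,ds$ gives
\begin{equation}\label{eq:logJ}
|\log(J_q/J_s)|\lesssim\int_{\xi_q}^{\xi_s}\frac{d\xi}{1+\xi^2}.
\end{equation}

Suppose that $\xi_s(\tau)\le2$. All earlier values of $\xi_s$ also lie in $[0,2]$, so \eqref{eq:G} gives $v_s(\xi_s)\ge g_0\mu_s$. The same holds at every smaller depth. By \eqref{eq:logJ}, $J_q\asymp J_s$ for $q\le s$. Then \eqref{eq:scalar} shows that
\begin{equation}\label{eq:density}
\partial_\tau\xi_s\asymp sJ_s=s\,\partial_\tau\mu_s\qquad\text{as long as }\xi_s\le2 .
\end{equation}

Suppose instead that $\xi_s(\tau)>2$. Let $\tau_1<\tau_2<\tau$ be the times at which $\xi_s$ reaches $1$ and $2$. By \eqref{eq:density}, both $\mu_s(\tau_1)$ and $\mu_s(\tau_2)-\mu_s(\tau_1)$ are $\asymp1/s$. Hence $\mu_s(\tau)-\mu_s(\tau_1)\gtrsim\mu_s(\tau)$. By \eqref{eq:G}, $v_s(\xi_s)\ge g_0(\mu_s(\tau)-\mu_s(\tau_1))$. This proves \eqref{eq:claim} in all cases.

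Since $J_L=1$, the bound \eqref{eq:logJ} now gives $|\log J_s|\lesssim(1+\xi_s)^{-1}$. Thus $J_s\asymp1$, $\mu_s\asymp\tau$ and $\xi_s\asymp s\tau$. By (F1), $\|\Gamma[\xi]-\Gamma_*\|\lesssim(1+\xi)^{-1}$ for $\xi\ge0$. We conclude that
\begin{equation}\label{eq:close}
|J_s-1|+\|\Gamma[\xi_s]-\Gamma_*\|\lesssim\frac1{1+s\tau}.
\end{equation}

\paragraph{Step 4: the margin.}
Put $r=\xi_L/L$. By \eqref{eq:scalar},
\[
\frac{dr}{d\tau}=\frac1L\int_0^L\|J_s\Gamma[\xi_s]\|^2ds .
\]
This is $\asymp1$ by \eqref{eq:G}, and it equals $\kappa+O((L\tau)^{-1/2})$ by \eqref{eq:close}. We have $m=(1-\rho)r$ and $d\tau/dt=C/(e^m+C-1)$. Hence
\[
\frac d{dt}\big(e^m-1+(C-1)m\big)=\frac\gamma\kappa\,\frac{dr}{d\tau}.
\]
So $m$ is strictly increasing, $e^m-1\asymp t$, and $\tau\asymp m\asymp\log(1+t)$. In particular $L\tau\asymp T$. By concavity, $\log(1+t')\ge\frac{t'}t\log(1+t)$ for $t'\le t$. Integrating the last display therefore gives $e^m-1+(C-1)m=\gamma t\,(1+O(T^{-1/2}))$.

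\paragraph{Step 5: the elasticity.}
Fix $\tau$, and rescale depth by $q=s\tau$. The weights $\tilde V_q=V_{q/\tau}/\tau$ on $[0,L\tau]$ produce the same states and propagators, and the average in \eqref{eq:R} is unchanged. By \eqref{eq:scalar} and \eqref{eq:close},
\[
\|\tilde V_q-\Gamma_*\|\lesssim\frac{\log(1+q)}q,\qquad
\frac{d\xi}{dq}=\langle\tilde V_q,\Gamma[\xi]\rangle=\kappa+O\Big(\frac{\log(2+q)}{1+q}\Big).
\]
So in the rescaled network each $x_i$ is $(B,\frac12)$-aligned with $y_i$, with $\nu=1$ and $B=O(1)$. It is then also $(B,\beta)$-aligned. Moreover $|b-\zeta u_{y_i}|\lesssim\zeta/\hat q$ at rescaled depth $q$. Lemma \ref{lem:resp} gives
\[
R(x_j,x_i)=\zeta\big(R^*_{y_jy_i}+O(T^{-\beta})\big).
\]
All outputs lie exactly on their rays and have the same $p\ge1/C$. So \eqref{eq:Q} applies, and both $\zeta^2$ and the prefactor of $Q$ cancel in \eqref{eq:S}. The remaining quadratic forms are bounded uniformly in $p$, and the denominator is $1+O(T^{-\beta})$. This proves the theorem. \qed

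\subsection{Proof of Proposition \ref{prop:affine}}

Lemma \ref{lem:jac}, Steps 0--4 and the alignment in Step 5 did not use $k''>0$. So they hold here, with $\alpha=1$. In the proof of Lemma \ref{lem:resp}, applied as in Step 5, the average of $w_s$ is now $\log T+O(1)$, and both error terms are $O(\zeta)$. For $y_i\ne y_j$ this gives
\[
R(x_j,x_i)/\zeta=k(\rho)\log T\;\Pi_{y_j}u_{y_i}+O(1),
\]
and $\Pi_{y_j}u_{y_i}\ne0$ because $C\ge3$. On the other hand, $R(x_i,x_i)/\zeta=\big(\frac1L\int_0^LJ_s^2ds\big)u_{y_i}$, and the coefficient is $\asymp1$. Apply \eqref{eq:S} and \eqref{eq:Q}. \qed

\section{Proofs of Section \ref{sec:pen}}\label{app:pen}

\subsection{Proof of Lemma \ref{lem:speed}}

Put $z_{ij}=n_i\cdot n_j$. Under the weights $\pi_i\pi_j$, the pairs with equal labels have total mass $1/C$ and the other pairs have mass $(C-1)/C$. Hence
\begin{equation}\label{eq:deficit}
\kappa-\|\Gamma\|^2=\sum_{y_i=y_j}\pi_i\pi_j\big(1-k(z_{ij})\big)+|\rho|\sum_{y_i\ne y_j}\pi_i\pi_j\big(k(z_{ij})-k(\rho)\big).
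\end{equation}
Each bracket in the first sum lies in $[0,2]$, so it is at least half its square. For $C=2$ the same is true in the second sum.

For $C\ge3$, Assumption \ref{as:k} gives $c_0>0$ such that
\[
k(z)-k(\rho)\ge k'(\rho)(z-\rho)+c_0(z-\rho)^2\qquad\text{on }[-1,1].
\]
The linear terms have a nonnegative total. Indeed $k'(\rho)\ge0$, the vectors $\bar n_c=\sum_{y_i=c}\pi_in_i$ have length at most $1/C$, and so
\[
\sum_{y_i\ne y_j}\pi_i\pi_j(z_{ij}-\rho)=\Big|\sum_c\bar n_c\Big|^2-\sum_c|\bar n_c|^2+\frac1C\ge0 .
\]

Since $k$ is Lipschitz, in all cases \eqref{eq:deficit} is $\gtrsim\max_{i,j}|k(z_{ij})-k(u_{y_i}\cdot u_{y_j})|^2$. The lemma follows from the identity
\[
\Gamma\phi(n_i)-\kappa u_{y_i}=\sum_j\pi_j\big(k(z_{ij})-k(u_{y_i}\cdot u_{y_j})\big)u_{y_j}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:pen}}

A minimizing sequence for $\cE$ is bounded, so a subsequence converges weakly. Its states are uniformly H\"older in $s$. Along a further subsequence they converge uniformly, and the limits solve the state equation of the weak limit. The norm is weakly lower semicontinuous, so a minimizer exists.

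Define $\Lambda(r)=\log(1+(C-1)e^{-(1-\rho)r})$, which is convex. From now on put
\[
r=\frac{m_\lambda}{1-\rho},\qquad \nu=\frac r\kappa,\qquad \zeta=\lambda\nu,\qquad \cE_*=\Lambda(r)+\frac\lambda2\nu^2\kappa .
\]
The equation for $m_\lambda$ says that $-\Lambda'(r)=(1-\rho)(1-p(m_\lambda))=\zeta$.

\paragraph{Step 1: a comparison network.}
For $s\in[0,1]$, the Gram matrix of the features $\phi(n(x_i,su_{y_i}))$ has the entries
\[
k\Big(\frac{x_i\cdot x_j+s^2\,u_{y_i}\cdot u_{y_j}}{1+s^2}\Big).
\]
By the Schur product theorem it dominates the matrix $\big(\sum_lk_l2^{-l}(x_i\cdot x_j)^l\big)_{i,j}$. That matrix has the same null space as $(k(x_i\cdot x_j))_{i,j}$, so it is positive definite. Minimum-norm interpolation therefore gives weights with $\|V_s\|\lesssim1$ and $h_s(x_i)=su_{y_i}$ on $[0,1]$.

For $s>1$ take $V_s=\nu\Gamma_*$. Then $h_s(x_i)=\xi_su_{y_i}$, and with $\xi=\tan\theta$,
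\[
\frac{d\xi}{ds}=\frac\nu C\big(k(\sin\theta)-k(\rho\sin\theta)\big).
\]
For $\xi\ge1$ the right side is bounded below by a positive constant, and it equals $r+O(\xi^{-2})$. Hence $\xi_L=rL+O(1)$, and
\begin{equation}\label{eq:upper}
\min\cE\le\cE_*+O(1/L).
\end{equation}

\paragraph{Step 2: near-minimizers are aligned.}
For any weights, let $\Gamma_s=\sum_i\pi_i\,u_{y_i}\otimes\phi(n_s(x_i))$. The average of the wrong logits is $\rho$ times the correct logit. Jensen's inequality and the convexity of $\Lambda$ therefore give
\[
\ell(V,(x_i,y_i))\ge\Lambda\big(u_{y_i}\cdot o(x_i)\big)\ge\Lambda(r)-\lambda\nu\big(u_{y_i}\cdot o(x_i)-r\big).
\]
Also $\sum_i\pi_i\,u_{y_i}\cdot o(x_i)=\frac1L\int_0^L\langle V_s,\Gamma_s\rangle\,ds$. Completing the square gives
\[
\cE(V)-\cE_*\ge\frac\lambda{2L}\int_0^L\delta_s^2\,ds,\qquad
\delta_s^2:=\|V_s-\nu\Gamma_s\|^2+\nu^2\big(\kappa-\|\Gamma_s\|^2\big).
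\]
Both terms of $\delta_s^2$ are nonnegative by Lemma \ref{lem:speed}.

Now let $V$ satisfy \eqref{eq:near}. By \eqref{eq:upper}, $\int_0^L\delta_s^2ds\lesssim1$. Lemma \ref{lem:speed} gives $\frac d{ds}h_s(x_i)=ru_{y_i}+O(\delta_s)$. Hence
\[
|h_s(x_i)-rs\,u_{y_i}|\lesssim\int_0^s\delta_q\,dq\lesssim\sqrt s,
\qquad
\|\Gamma_s-\Gamma_*\|\lesssim\max_i|n_s(x_i)-\bar u_{y_i}|\lesssim\frac{1+\int_0^s\delta_q\,dq}{1+s}.
\]
By Hardy's inequality, the last expression has bounded $L^2$ norm. So $\int_0^L\|V_s-\nu\Gamma_*\|^2ds\lesssim1$. Thus every $x_i$ is $(B,\frac12)$-aligned with $y_i$, with $B=O(1)$.

We record one consequence of alignment. For $s\le1$ it gives $|h_s(x_i)|\le\int_0^s\|V_q\|\,dq\lesssim\sqrt s$. By Assumption \ref{as:data} and continuity, there are constants $s_0\in(0,1]$ and $c_1>0$ such that
\begin{equation}\label{eq:gram}
K_s:=\big(k(n_s(x_i)\cdot n_s(x_j))\big)_{i,j}\succeq c_1I\qquad\text{for }s\le s_0 .
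\end{equation}

\paragraph{Step 3: nearby inputs are aligned.}
In both cases (a) and (b) we have $\beta<1-\alpha$. Let $x(\theta)$ be a unit-speed great circle starting at $x_j$. Put
\[
\Delta(\theta)=\sup_{s\le L}\ \hat s^{\,\beta-1}\,|h_s(x(\theta))-rs\,u_{y_j}| .
\]
This function is continuous, and $\Delta(0)\le B$. As long as $\Delta(\theta)\le B+1$, Lemma \ref{lem:jac} applies to $x(\theta)$, and
\[
|\partial_\theta h_s|\lesssim\int_0^s(\hat s/\hat q)^\alpha\,\frac{\|V_q\|}{\hat q}\,dq\lesssim\hat s^{\,\alpha}\log(2+s)\lesssim\hat s^{\,1-\beta}.
\]
So $\Delta$ grows at a rate bounded independently of $L$. It follows that there is a constant $\varepsilon_0>0$ such that every unit $x'$ within $\varepsilon_0$ of $x_j$ is $(B+1,\beta)$-aligned with $y_j$.

\paragraph{Step 4: the backpropagated residuals.}
Fix a training example $(x,y)$, and put $e_s=b_s(x)-\zeta u_y$. We show that
\begin{equation}\label{eq:goal}
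L^{\alpha-1}\int_0^L\hat s^{-\alpha}|e_s|\,ds\lesssim L^{-\beta}.
\end{equation}
Since $o(x)=ru_y+O(L^{-1/2})$, equation \eqref{eq:Q} gives $|e_L|\lesssim L^{-1/2}$. Lemma \ref{lem:jac}(ii), with exponent $\frac12$, gives
\begin{equation}\label{eq:dyadic}
\int_{a\le\hat q\le2a}\hat q^{\,\alpha}\|E_q\|\,dq\lesssim a^{\alpha-1/2}\qquad\text{for }a\ge1 .
\end{equation}
We have $\frac d{ds}b_s=-M_s^\top b_s$ and $\Pi_yu_y=0$. Therefore
\[
e_s=\Phi_x(L,s)^\top e_L+\zeta\int_s^L\Phi_x(q,s)^\top E_q^\top u_y\,dq .
\]
Using Lemma \ref{lem:jac}(iii) and summing \eqref{eq:dyadic} over dyadic intervals, we get
\[
|e_s|\lesssim\hat s^{-1/2}\quad\text{if }\alpha<\tfrac12,\qquad
|e_s|\lesssim\hat s^{-\alpha}L^{\alpha-1/2}\log L\quad\text{if }\alpha\ge\tfrac12 .
\]
The left side of \eqref{eq:goal} is then $O(L^{-1/2})$ in the first case and $O(L^{2\alpha-3/2}\log^2L)$ in the second. This proves \eqref{eq:goal} in case (b), and also in case (a) when $\alpha<\frac12$.

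It remains to treat case (a) with $\alpha\ge\frac12$. Stationarity means that, for almost every $s$,
\[
\lambda V_s=\sum_i\pi_i\,b_s(x_i)\otimes\phi(n_s(x_i)).
\]
By \eqref{eq:gram}, this gives $|b_s(x)|\lesssim\|V_s\|$ for almost every $s\le s_0$. Since $\int_0^{s_0}\|V_s\|^2ds\lesssim1$, there is $s_1\le s_0$ with $|b_{s_1}(x)|\lesssim1$. We have $b_s=\Phi_x(s_1,s)^\top b_{s_1}$, so Lemma \ref{lem:jac}(iii) gives $|b_s|\lesssim1$ for \emph{all} $s$.

Now split the equation for $b_s$ into
\[
\frac d{ds}(I-\Pi_y)e_s=-(I-\Pi_y)E_s^\top b_s,\qquad
\frac d{ds}\big(\hat s^{\,\alpha}\Pi_ye_s\big)=-\hat s^{\,\alpha}\Pi_yE_s^\top b_s .
\]
Integrating the first equation backward from $L$ gives $|(I-\Pi_y)e_s|\lesssim\hat s^{-1/2}$. Integrating the second forward from $0$, with \eqref{eq:dyadic}, gives $|\Pi_ye_s|\lesssim\hat s^{-1/2}\log(2+s)$. Hence $|e_s|\lesssim\hat s^{-\beta}$, and \eqref{eq:goal} follows because $\alpha+\beta<1$.

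\paragraph{Step 5: the elasticity.}
By Steps 2--4 and Lemma \ref{lem:resp},
\[
R(x',x_i)=\zeta R^*_{y_jy_i}+O(L^{-\beta}),\qquad R(x_i,x_i)=\zeta u_{y_i}+O(L^{-\beta}).
\]
Alignment also gives $o(x')=ru_{y_j}+O(L^{-\beta})$ and $o(x_i)=ru_{y_i}+O(L^{-\beta})$. The form $Q$ depends smoothly on the output, so \eqref{eq:Q} holds at both inputs, with $p=p(m_\lambda)$, up to an error $O(L^{-\beta}|w|^2)$. The denominator of \eqref{eq:S} tends to a positive constant, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:ntk}}

In both settings each $x_i$ is $(B,\frac12)$-aligned with $y_i$, with $B=O(1)$, in a network of depth $\asymp T$. For the flow this is Step 5 of Appendix \ref{app:flow}, and for near-minimizers it is Step 2 above. Call that depth $T$ as well, and put $w_s=(\hat T/\hat s)^\alpha$. Then
\[
\Theta=\frac{1-\rho}T\int_0^TK_s\circ H_s\,ds,\qquad
(H_s)_{ij}=\big\langle P\Phi_{x_i}(T,s),\,P\Phi_{x_j}(T,s)\big\rangle,
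\]
where $K_s$ is the matrix in \eqref{eq:gram} and $\circ$ is the entrywise product.

(i) By Lemma \ref{lem:jac}, the $(i,j)$ entry of the integrand is
\[
k(u_{y_i}\cdot u_{y_j})\,\big\langle P+(w_s-1)\Pi_{y_i},\,P+(w_s-1)\Pi_{y_j}\big\rangle+O(w_s^2\,\hat s^{-1/2}).
\]
For $\alpha<\frac12$, the averages of $w_s$ and $w_s^2$ converge to $\frac1{1-\alpha}$ and $\frac1{1-2\alpha}$. The average of $w_s^2\hat s^{-1/2}$ converges to $0$.

(ii) The entries of the integrand are $O(w_s^2)$, so $\|\Theta\|\lesssim T^{2\alpha-1}$. For the lower bound, note that $\Pi_{y_i}\neq0$ because $C\ge3$. By Lemma \ref{lem:jac}(iii), there is a constant $s_2\ge s_0$ such that $\|P\Phi_{x_i}(T,s_2)\|\ge\frac12w_{s_2}$ whenever $T\ge s_2$. For $s\le s_0$ we have
\[
P\Phi_{x_i}(T,s_2)=P\Phi_{x_i}(T,s)\,\Phi_{x_i}(s,s_2),
\]
and the last factor is bounded. Hence $(H_s)_{ii}\gtrsim T^{2\alpha}$ for $s\le s_0$.

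By \eqref{eq:gram} and the Schur product theorem, $K_s\circ H_s\succeq c_1\,I\circ H_s$ for $s\le s_0$. At all other depths the integrand is positive semidefinite. So the smallest eigenvalue of $\Theta$ is $\gtrsim T^{2\alpha-1}$. \qed

\end{document}
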